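# Inertia Does Not Change Almost Sure Reachability in Polynomial Langevin Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize almost sure reachability for the underdamped Langevin equation with an arbitrary polynomial potential $U$, in every dimension and for every constant positive friction. The noise is degenerate and the process is not reversible. We assume no confinement, convexity or Hessian bound. A bounded open target is reached almost surely from every state if and only if the same is true for the overdamped equation, and this happens exactly when $V(r)=\int_{|q|\le r}e^{-U}dq$ is $O(r^2\log r)$. If the polynomial is bounded below, both processes spend an expected time of order $\int_1^t ds/V(\sqrt s)$ in the target up to time $t$. If, in addition, $V$ grows at least like a positive power, the hitting-time tail, maximized over a large ball of initial states, has the reciprocal order. For general smooth potentials, we show that reachability does not depend on the friction and that overdamped reachability implies underdamped reachability, but that the converse fails. We certify non-reachability by a vector field that carries flux to infinity and has a square-integrable derivative. For polynomials, we construct this field from resolution of singularities and Lipschitz selection theorems.

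## 1. Introduction

A particle in a potential $U:\mathbb R^n\to\mathbb R$, in contact with a heat bath at unit temperature, is usually described by one of two stochastic differential equations (SDEs). The overdamped Langevin equation is
$$dq=-\nabla U(q)\,dt+\sqrt2\,dW. \tag{1}$$
The underdamped equation, with friction $\gamma>0$, retains the momentum:
$$dq=p\,dt,\qquad dp=-\nabla U(q)\,dt-\gamma p\,dt+\sqrt{2\gamma}\,dW. \tag{2}$$

Kordabad, Majumdar and Soudjani [1] express almost sure reachability of an SDE through the existence of a drift function and a variant function; see also [2]. This leaves the question of which systems have the property. The classification in [1] concerns linear systems with noise of full rank. Its sum-of-squares method requires a finite invariant measure, and its nonlinear examples are instances of (1) with confining polynomial potentials.

The starting point of [1] is that an approximation of the dynamics, in that case a time discretization, can change the answer. Equation (1) is itself an approximation, namely the large-friction limit of (2). We ask whether neglecting inertia can change the answer. It can for smooth potentials, and our main result is that it never does for polynomial ones. The results are stated in terms of
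$$V(r):=\int_{|q|\le r}e^{-U(q)}dq,\qquad \Theta(t):=1+\int_1^t\frac{ds}{V(\sqrt s)}.$$

**Related works.** For reversible diffusions such as (1), the condition $\Theta(\infty)=\infty$ is the classical volume test for recurrence. It is sufficient but in general not necessary [3]. Transience is characterized by the existence of a square-integrable vector field with nonzero flux [4]. Our certificate is an underdamped version of that criterion. Our comparison theorem has antecedents in the variational principles for non-reversible chains [5] and in the bounds on the effective diffusivity of (2) in periodic potentials [6].

For (2), most long-time results concern confining potentials, for example ergodicity [7] and metastable transition times [8]. Hypocoercivity transfers estimates from (1) to (2) by testing against functions that are linear in $p$ [9,10], and we borrow this device. Without confinement, decay rates are known for vanishing and logarithmic potentials [11,12], and derivative estimates are known under a Hessian condition [13]. The usual hypotheses in this theory are a lower bound on $\nabla^2U$ or the inequality $|\nabla^2U|\le C(1+|\nabla U|)$. Both fail already for $U=q_1^2q_2^2$, whose valleys become arbitrarily thin. We know of no earlier recurrence criterion for (2) that covers all polynomials.

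Resolution of singularities is a standard way to compute volume asymptotics [14], and it has recently been applied to overdamped dynamics near the zero set of a potential [15]. It gives no control on Euclidean derivatives of vector fields, which is what (2) requires. Lipschitz fields tangent to singular sets go back to Mostowski [16]. We also need control of the divergence, and we obtain it from the selection theorems of Shvartsman [17] and of Parusiński and Rainer [18].

**Contributions.**

i) For every smooth potential, reachability for (2) is independent of $\gamma$ and is implied by reachability for (1). The converse fails for a nonnegative potential on $\mathbb R^3$.

ii) We introduce a flux certificate, defined on position space alone, that refutes almost sure reachability for (2). It is sound for smooth potentials and complete for polynomial ones.

iii) For polynomial potentials, (2) is almost surely reachable exactly when (1) is, and exactly when $V(r)=O(r^2\log r)$. For polynomials bounded below, we find the order of the occupation time of the target. When $V$ grows at least like a positive power, we also find the order of the worst-case hitting-time tail over a large ball.

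**Outline.** Section 2 describes the counterexample and Section 3 collects background. Section 4 proves the results for smooth potentials, which Section 5 applies to the counterexample. Section 6 constructs the Lipschitz fields, and Section 7 proves the main theorem. Section 8 gives examples and Section 9 concludes.

**Notation.** We write $\mu(dq)=e^{-U}dq$ and $\langle q\rangle=(1+|q|^2)^{1/2}$. For a measure $\nu=\varrho\,dq$, we set $\operatorname{div}_\nu X=\varrho^{-1}\operatorname{div}(\varrho X)$. A vector field acts on functions by $Xf=X\cdot\nabla f$. Positive constants $c,C$ may change from line to line. They may depend on the system and on the sets and initial state under discussion, but never on the parameters $\lambda,t,r,T$. The relation $f\asymp g$ means $cg\le f\le Cg$, for large $t,r,T$ or small $\lambda$.

## 2. Example: Inertia Creates Reachability

Let $b:\mathbb R\to[0,1]$ be smooth and supported in $(-1,1)$, with $b(0)=1$. On $\mathbb R^3$, consider
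$$U(q)=\sum_{k\ge2}k\,b\big(e^k(|q|-k)\big). \tag{3}$$
This potential vanishes outside a sequence of spherical walls. The wall at radius $k$ has height $k$ and thickness of order $e^{-k}$.

For the overdamped particle, the resistance of a wall is the integral of $e^U/r^2$ across it. These resistances are $O(k^{-2})$, so their sum is finite and the particle escapes. The underdamped particle needs kinetic energy about $k$ to cross the wall, however thin it is. The equilibrium flux through the wall is of order $k^2e^{-k}$, and the particle keeps returning. Section 5 proves both statements.

Thus (2) is sensitive to fine structure that (1) ignores. Polynomials also have arbitrarily fine structure at infinity, so their case is not a perturbative one.

## 3. Preliminaries and Background

Throughout, $U$ is smooth. The state is $x=q$ for (1) and $x=(q,p)$ for (2). Solutions are run until their explosion time, if there is one, and visit no set afterwards.

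**Definition 1.** A *target* is a nonempty bounded open subset $G$ of the state space. Its hitting time is $\sigma_G=\inf\{t\ge0:x(t)\in G\}$. The target is *almost surely reachable* if $\mathbb P_x(\sigma_G<\infty)=1$ for every $x$.

For (1), the generator is $\mathcal A=\Delta-\nabla U\cdot\nabla$, and we put $\pi=\mu$. For (2), we put $\pi=\mu\otimes\mathcal N(0,I_n)$, and
$$\mathcal A=\mathcal H+\gamma(\Delta_p-p\cdot\nabla_p),\qquad \mathcal H=p\cdot\nabla_q-\nabla U\cdot\nabla_p .$$
The operator $\mathcal H$ is antisymmetric with respect to $\pi$. Unmarked norms and inner products are those of $L^2(\pi)$. We write $P_t$ for the transition semigroup and $R_\lambda=\int_0^\infty e^{-\lambda t}P_t\,dt$ for the resolvent.

We use three standard facts.

- The operators $\lambda-\mathcal A$ and $\partial_t+\mathcal A$ are hypoelliptic [19]. In particular, $R_\lambda\psi$ is a smooth solution of $(\lambda-\mathcal A)u=\psi$ when $\psi\in C_c^\infty$. Likewise, $\mathbb E_xe^{-\lambda\sigma_G}$ is a smooth solution of $(\lambda-\mathcal A)u=0$ outside $\overline G$.
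- For every closed ball $K$, the kernels $P_1(x,\cdot)$, $x\in K$, dominate a fixed positive multiple of Lebesgue measure on $K$. For (2), this follows from the continuity and positivity of the density of the process killed when $q$ leaves a larger ball [20].
- We have $\int P_tf\,d\pi\le\int f\,d\pi$ for $f\ge0$. To see this, kill the process when $q$ leaves a ball, compare with a confining potential that equals $U$ on that ball, and let the ball grow.

Fix $\psi\in C_c^\infty$ with $\psi\ge0$ and $\int\psi\,d\pi=1$, even in $p$ in the case of (2). For $0<\lambda\le1$, put
$$u=u_\lambda:=R_\lambda\psi,\qquad M_\lambda:=\sup u_\lambda\le\|\psi\|_\infty/\lambda,\qquad g_\lambda:=\langle\psi,u_\lambda\rangle .$$
The next two lemmas reduce reachability to the growth of $M_\lambda$.

**Lemma 1.** Let $\psi'\ge0$ be bounded and measurable, with compact support and positive integral. Then $R_\lambda\psi'\le CM_\lambda$ everywhere, and $R_\lambda\psi'\ge cM_\lambda$ on any given compact set. In particular, $g_\lambda\asymp M_\lambda$.

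*Proof.* We have $\psi'\le CP_1\psi$ and $\psi\le CP_1\psi'$, and $R_\lambda P_1\le eR_\lambda$ on nonnegative functions. It therefore suffices to treat $\psi'=\psi$.

Let $K$ be a closed ball containing $\operatorname{supp}\psi$, and let $\vartheta$ be its uniform law. Choose $c_0>0$ with $P_1(x,\cdot)\ge c_0\vartheta$ for $x\in K$. The strong Markov property gives $M_\lambda=\sup_Ku$. Since $u\le\|\psi\|_\infty+P_1u$,
$$M_\lambda\le\|\psi\|_\infty+c_0\vartheta(u)+(1-c_0)M_\lambda .$$
As $\vartheta(u_\lambda)\ge\vartheta(u_1)>0$, this yields $M_\lambda\le C\vartheta(u)$. Finally, $u\ge e^{-1}P_1u\ge e^{-1}c_0\vartheta(u)$ on $K$. ∎

**Lemma 2.** Let $G$ be a target and let $K$ be a closed ball whose interior contains $\overline G$. Then
$$\frac c{M_\lambda}-\lambda\ \le\ H_\lambda:=\sup_{x\in K}\big(1-\mathbb E_xe^{-\lambda\sigma_G}\big)\ \le\ \frac C{M_\lambda}. \tag{4}$$
Moreover, $G$ is almost surely reachable if and only if $M_\lambda\to\infty$ as $\lambda\downarrow0$.

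*Proof.* Start in $\overline G$ and run the process until time $1$ or until it hits $\partial K$, whichever comes first. This takes an expected time of at least $c$. Then wait until it hits $G$. With $a=\inf_{\overline G}R_\lambda\mathbf 1_K$, the strong Markov property gives
$$a\ge c+e^{-\lambda}(1-H_\lambda)a .$$
Hence $a(\lambda+H_\lambda)\ge c$. Since $a\le CM_\lambda$, the lower bound follows. If $M_\lambda$ is bounded, the same argument with $\lambda=0$ gives $\sup_K\mathbb P_x(\sigma_G=\infty)>0$.

For the upper bound, choose an open ball $G'$ with closure in $G$, and put $h(x)=1-\mathbb E_xe^{-\lambda\sigma_{G'}}$. Let $\zeta$ be an independent exponential time of rate $\lambda$. Consider the times $s$ such that $x(s)\in G'$, $s+1<\zeta$, and the path avoids $G'$ during $[s+1,\zeta]$. They form a set of diameter at most $1$. Taking the expectation of its Lebesgue measure gives
$$e^{-\lambda}\,R_\lambda\mathbf 1_{G'}(x)\,\inf_{G'}P_1h\le1 .$$
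By Lemma 1 and the lower bound on $P_1$, the integral of $h$ over any fixed bounded set is at most $C/M_\lambda$.

Let $D$ be a bounded open neighborhood of $K\setminus G$ that is disjoint from $\overline{G'}$. The function $v(t,x)=1-e^{-\lambda t}(1-h(x))$ solves $(\partial_t+\mathcal A)v=0$ on $(-1,1)\times D$. By hypoellipticity and the closed graph theorem, solutions of this equation are bounded on compact subsets by a fixed multiple of their $L^1$ norm. Since $|v|\le C(\lambda+h)$ and $\lambda\le C/M_\lambda$, we obtain $h\le C/M_\lambda$ on $K\setminus G$.

This proves (4), because $1-\mathbb E_xe^{-\lambda\sigma_G}$ is at most $h$ and vanishes on $G$. If $M_\lambda\to\infty$, then (4), applied to arbitrarily large balls, gives almost sure reachability. ∎

Reachability therefore does not depend on the target, and we call the system itself almost surely reachable when it holds.

## 4. Comparison and Flux Certificates

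Let $\bar u(q)$ be the Gaussian average of $u(q,\cdot)$ for (2), and let $\bar u=u$ for (1). The following estimates are the only place where the difference between the two systems enters.

**Lemma 3.** For either system, let $f$ be a function and $X$ a vector field on $\mathbb R^n$, both Lipschitz and compactly supported. Then $\lambda\|\bar u\|^2\le g_\lambda$, and
$$\langle\psi,f\rangle^2\le Cg_\lambda\big(\lambda\|f\|^2+\|\nabla f\|^2\big), \tag{5}$$
$$\Big(\int\bar u\,\operatorname{div}_\mu X\,d\mu\Big)^2\le Cg_\lambda\big(\|X\|^2+\|\nabla X\|^2\big). \tag{6}$$
The constant is independent of $f$ and $X$. For (1), the term $\|\nabla X\|^2$ can be omitted.

*Proof.* Consider (2). The function $u$ is bounded and $\pi$-integrable, so $u\in L^2(\pi)$. We use a cutoff argument as in [21]. Multiply $(\lambda-\mathcal A)u=\psi$ by $\chi^2u$, where $\chi=\chi(q)\in C_c^\infty$, and integrate. An auxiliary cutoff in $p$ can be removed because $u$ is bounded and $\nabla U$ is bounded on $\operatorname{supp}\chi$. We get
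$$\langle\psi,\chi^2u\rangle=\lambda\|\chi u\|^2+\gamma\|\chi\nabla_pu\|^2+\int u^2\chi\,p\cdot\nabla\chi\,d\pi .$$
By Gaussian integration by parts, the last term has absolute value at most $2\|\nabla\chi\|_\infty\|u\|\,\|\chi\nabla_pu\|$. Letting $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$ gives
$$g_\lambda=\lambda\|u\|^2+\gamma\|\nabla_pu\|^2. \tag{7}$$
This implies the first assertion.

For $F=f(q)$ or $F=p\cdot X(q)$, integration by parts gives
$$\langle\psi,F\rangle=\lambda\langle u,F\rangle+\gamma\langle\nabla_pu,\nabla_pF\rangle+\langle u,\mathcal HF\rangle. \tag{8}$$
For $F=f$, the right side is $\lambda\langle u,f\rangle+\langle\nabla_pu,\nabla f\rangle$, so (7) gives (5). For $F=p\cdot X$, the left side vanishes because $\psi$ is even in $p$, and
$$\mathcal HF=\operatorname{div}_\mu X+\sum_{i,j}(p_ip_j-\delta_{ij})\partial_iX_j .$$
Another Gaussian integration by parts yields
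$$-\int\bar u\operatorname{div}_\mu X\,d\mu=(\lambda+\gamma)\langle\nabla_pu,X\rangle+\sum_{i,j}\langle\partial_{p_i}u,\,p_j\partial_iX_j\rangle .$$
Now (6) follows from (7) and the Cauchy–Schwarz inequality.

For (1), the same cutoff argument gives $g_\lambda=\lambda\|u\|^2+\|\nabla u\|^2$. The assertions then follow from $\langle\psi,f\rangle=\lambda\langle u,f\rangle+\langle\nabla u,\nabla f\rangle$ and $\int u\operatorname{div}_\mu X\,d\mu=-\langle\nabla u,X\rangle$. ∎

**Theorem 1 (Comparison).** Let $U$ be smooth.

(i) Almost sure reachability of (2) does not depend on $\gamma>0$.

(ii) If (1) is almost surely reachable, then so is (2).

(iii) For either system, $M_{1/t}\ge c\,\Theta(t)$ for $t\ge1$. In particular, both are almost surely reachable if $\Theta(\infty)=\infty$.

*Proof.* (i) Let $u,g$ and $u',g'$ correspond to the frictions $\gamma$ and $\gamma'$. Multiply the equation for $u$ by $\chi^2u'$ and the equation for $u'$ by $\chi^2u$, then add and integrate. The terms containing $\mathcal H$ combine to $\int\nabla(\chi^2)\cdot\nabla_p(uu')\,d\pi$, which tends to zero as $\chi\uparrow1$. By (7),
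$$g+g'=2\lambda\langle u,u'\rangle+(\gamma+\gamma')\langle\nabla_pu,\nabla_pu'\rangle\le\frac{\gamma+\gamma'}{\sqrt{\gamma\gamma'}}\sqrt{gg'} .$$
Thus $g\asymp g'$, and Lemmas 1 and 2 apply.

(ii) Use the Gaussian average of $\psi$ as the source for (1), and denote the resulting quantities by $u^\circ,g^\circ$. Apply (5) for system (2) to $f=\chi u^\circ$ and let $\chi\uparrow1$. This gives $(g^\circ)^2\le Cg\,g^\circ$, so $g^\circ\le Cg$.

(iii) Let $f_k$ be radial, equal to $1$ for $|q|\le2^k$, equal to $0$ for $|q|\ge2^{k+1}$, and linear in between. Fix $k_0$ with $f_{k_0}=1$ on $\operatorname{supp}\psi$. We may assume $t\ge4^{k_0}$. With sums over $k_0\le k\le\log_4t$, put
$$w_k=\frac{4^k}{V(2^{k+1})},\qquad S=\sum w_k,\qquad f=\frac1S\sum w_kf_k .$$
The gradients of the $f_k$ are supported on disjoint shells, so $\|\nabla f\|^2\le1/S$. Also $\|f\|\le S^{-1}\sum2^kw_k^{1/2}\le(2t/S)^{1/2}$. Since $\langle\psi,f\rangle=1$, inequality (5) gives $g_{1/t}\ge cS$. The integral of $1/V(\sqrt s)$ over $[4^{k+1},4^{k+2}]$ is at most $12w_k$, so $\Theta(t)\le CS$. ∎

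For the opposite direction, we use a locally Lipschitz vector field $J$ on $\mathbb R^n$ and two conditions.

**F1: Nonzero flux.** $\operatorname{div}_\mu J\in L^1(\mu)$ and $\int\operatorname{div}_\mu J\,d\mu>0$.

**F2: Finite energy.** $\int(|J|^2+|\nabla J|^2)\,d\mu<\infty$.

A field satisfying both is a *flux certificate*. Without the term $|\nabla J|^2$, this is the criterion of [4].

**Lemma 4.** Suppose $J$ satisfies **F1**. There are $r_0$ and $C$ with the following property. For every compactly supported $1$-Lipschitz function $\chi:\mathbb R^n\to[0,1]$ that equals $1$ on $\{|q|\le r_0\}$, either system satisfies
$$M_\lambda\le C\Big(1+\int_{\operatorname{supp}\chi}(|J|^2+|\nabla J|^2)\,d\mu+\lambda^{-1}\|J\cdot\nabla\chi\|^2\Big). \tag{9}$$
For (1), the term $|\nabla J|^2$ can be omitted.

*Proof.* Normalize $J$ so that $\int\operatorname{div}_\mu J\,d\mu=1$. Fix $0\le\varphi\in C_c^\infty(\mathbb R^n)$ with $\int\varphi\,d\mu=1$. By Lemma 1, there is $\varepsilon>0$ such that $\int\bar u\varphi\,d\mu\ge2\varepsilon M_\lambda$ for all $\lambda$.

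Choose $\varphi_0\in C_c^\infty$ with $\int\varphi_0\,d\mu=1$ and $\|\operatorname{div}_\mu J-\varphi_0\|_{L^1(\mu)}\le\varepsilon$. A smooth compactly supported function with zero integral is the divergence of a smooth compactly supported field. Hence $\varphi_0-\varphi=\operatorname{div}_\mu X_0$ for such a field $X_0$.

Choose $r_0$ with $\operatorname{supp}\varphi_0\subset\{|q|\le r_0\}$, and put $X=\chi J-X_0$. Then
$$\operatorname{div}_\mu X=\varphi+\chi(\operatorname{div}_\mu J-\varphi_0)+J\cdot\nabla\chi .$$
Integrate against $\bar u$. Lemma 3 and the bounds $0\le\bar u\le M_\lambda$ and $g_\lambda\le M_\lambda$ give
$$2\varepsilon M_\lambda\le\varepsilon M_\lambda+C\sqrt{M_\lambda}\,\big(\|X\|+\|\nabla X\|+\lambda^{-1/2}\|J\cdot\nabla\chi\|\big).$$
This implies (9). ∎

**Theorem 2 (Sufficiency).** If $U$ is smooth and a flux certificate exists, then neither (1) nor (2) is almost surely reachable. For (1), it is enough that $J\in L^2(\mu)$ satisfies **F1**.

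*Proof.* Fix $\lambda$ in (9), and let $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$. The resulting bound on $M_\lambda$ is independent of $\lambda$. Apply Lemma 2. ∎

## 5. Example Revisited: The Potential with Thin Walls

Let $U$ be given by (3).

**The overdamped system.** Put $J=\theta(|q|)e^{U}q/|q|^3$, where $\theta$ is smooth and increases from $0$ to $1$ on $[1,2]$. Then $\operatorname{div}_\mu J$ has compact support and $\mu$-integral $4\pi$. Moreover,
$$\int|J|^2d\mu\le C\int_1^\infty e^{U(r)}r^{-2}dr\le C+C\sum_{k\ge2}k^{-2}<\infty .$$
By Theorem 2, system (1) is not almost surely reachable.

**The underdamped system.** Suppose that $M_\lambda\le M$ for all $\lambda$. Let $f=f(q)$ be Lipschitz and compactly supported, with $f=1$ on $\operatorname{supp}\psi$. By (8),
$$1\le M\big(\lambda\|f\|_{L^1(\mu)}+\|\nabla f\|_{L^1(\mu)}\big).$$
Let $\lambda\downarrow0$, and then let $f$ approach the indicator of the ball of radius $k$. We obtain $1\le CMk^2e^{-k}$ for all large $k$, which is impossible. Hence (2) is almost surely reachable for every $\gamma>0$.

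In particular, the derivative term in **F2** cannot be dropped for (2).

## 6. Lipschitz Dilation Fields

A flux certificate has to follow the valleys of $U$, and cutting it off across a thin valley creates a large derivative. We therefore construct one Lipschitz field that follows all valleys at once. It imitates the generator of the transformations $h\mapsto h^\tau$, simultaneously for finitely many semialgebraic functions $h$.

In this section, *definable* means definable in the real field with exponentiation, which is o-minimal [22].

**Theorem 3 (Dilation fields).** Fix an integer $L\ge1$ and finitely many smooth semialgebraic functions $h:\Omega_h\to(0,1]$, each defined on an open subset of $\mathbb R^n$. There are a constant $C$ and a definable family of vector fields $E_T:\mathbb R^n\to\mathbb R^n$, $T\ge2$, such that
$$E_T(0)=0,\qquad|E_T(q)-E_T(q')|\le CT|q-q'|, \tag{10}$$
and such that every $h$ satisfies, on $\Omega_h$,
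$$|E_Th|\le C\min\{Th,\ T^{-L}\}, \tag{11}$$
$$|E_Th-h\log h|\le Ch\log T\qquad\text{wherever }h\ge e^{-LT}. \tag{12}$$

We use three known results. In the first two, $(\mathcal M,D)$ is a pseudometric space, and $H$ assigns a nonempty affine subspace $H(\omega)\subset\mathbb R^n$ to each $\omega\in\mathcal M$. A *selection* is a map $f$ with $f(\omega)\in H(\omega)$ for all $\omega$.

- **Finiteness principle** [17]. If the restriction of $H$ to every set of at most $2^{n+1}$ points has a $1$-Lipschitz selection, then $H$ has a Lipschitz selection.
- **Definable selection** [18]. If $\mathcal M$, $D$ and the graph of $H$ are definable, and $H$ has a Lipschitz selection, then $H$ has a definable Lipschitz selection.
- **Uniformization** [24, Theorem 0.1 and Corollary 4.9]. Every compact semialgebraic set is the image of a compact real analytic manifold under an analytic map $\Phi$. One can arrange that, in suitable coordinates near each point, every component of $\Phi$ is either identically zero or a monomial times a nonvanishing analytic function.

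The following lemma solves the problem at one point of an arbitrary configuration space.

**Lemma 5.** Let $Z\subset[-1,1]^N$ be a locally closed semialgebraic set. There is $C$ such that, for every $z\in Z$ and $T\ge2$, some smooth curve in $Z$ through $z$ has a velocity $\dot z$ satisfying, for all $i$,
$$|\dot z_i|\le C\min\{T|z_i|,T^{-L}\},$$
$$\big|\dot z_i-z_i\log|z_i|\big|\le C|z_i|\log T\qquad\text{if }|z_i|\ge e^{-LT}.$$

*Proof.* Uniformize $\overline Z$. Cover the manifold by finitely many coordinate cubes $\{|y_l|<1\text{ for all }l\}$ such that, near each closed cube, either $\Phi_i\equiv0$ or $\Phi_i=\eta_i(y)\prod_ly_l^{k_{il}}$ with $\eta_i$ nonvanishing. There is a constant $L'$ such that $|\Phi_i(y)|\ge e^{-LT}$ forces $|y_l|\ge e^{-L'T}$ whenever $k_{il}>0$.

Choose $y$ with $\Phi(y)=z$, and set
$$\dot y_l=\begin{cases}y_l\log|y_l|,&e^{-L'T}\le|y_l|\le T^{-L-1},\\0,&\text{otherwise.}\end{cases}$$
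Since $Z$ is open in $\overline Z$, the curve $\Phi(y+s\dot y)$ lies in $Z$ for small $s$. We have $|\dot y_l|\le L'\min\{T|y_l|,T^{-L}\}$, so $|\dot z_i|\le CT^{-L}$.

If $z_i=0$, then $\Phi_i$ vanishes along the whole curve. Otherwise,
$$\dot z_i/z_i=\dot\eta_i/\eta_i+\sum_{l:\,k_{il}>0}k_{il}\,\dot y_l/y_l=O(T).$$
Suppose that $|z_i|\ge e^{-LT}$. Each ratio $\dot y_l/y_l$ in the sum equals $\log|y_l|$, unless $|y_l|>T^{-L-1}$. In that case the ratio is zero and $\big|\log|y_l|\big|\le(L+1)\log T$. Both $\dot\eta_i/\eta_i$ and $\log|\eta_i|$ are bounded, so $\dot z_i/z_i=\log|z_i|+O(\log T)$. ∎

*Proof of Theorem 3.* *Proof sketch.* Each of the inequalities (11) and (12) says that $E_T(q)$ is close to a hyperplane. We encode these requirements in one selection problem. The finiteness principle reduces it to moving boundedly many points at once, and Lemma 5 does this in their configuration space.

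*Step 1: The selection problem.* The set $\mathcal M$ has two kinds of elements. Each element carries a pair $(T,q)$, an affine subspace $H$ and a number $\delta\ge0$.

There is one *free* element for each $T\ge2$ and $q\in\mathbb R^n$. It has $\delta=0$. Its subspace is $H=\mathbb R^n$ if $q\ne0$, and $H=\{0\}$ if $q=0$.

There are also *constraint* elements, for each $T$, each $h$ and each $q\in\Omega_h$ with $\nabla h(q)\ne0$. They have
$$H=\{v:v\cdot\nabla h(q)=\tau\},\qquad\delta=\varepsilon/|\nabla h(q)|.$$
One such element has $(\tau,\varepsilon)=(0,\min\{Th,T^{-L}\})$. If $h(q)\ge e^{-LT}$, there is a second, with $(\tau,\varepsilon)=(h\log h,\ h\log T)$.

For distinct elements, put
$$D(\omega,\omega')=\delta+\delta'+\begin{cases}T|q-q'|,&T=T',\\T|q|+T'|q'|,&T\ne T'.\end{cases}$$
This is a pseudometric: the copies of $\mathbb R^n$ are joined at their origins, and each constraint element is attached by a segment of length $\delta$. All the data are definable.

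*Step 2: Finite subsets.* Take at most $2^{n+1}$ elements with the same $T$, located at points $q^1,q^2,\dots$. Let $h_j$ be the function attached to the $j$th element, with $h_j\equiv1$ on $\mathbb R^n$ for a free element. Map $\prod_j\Omega_{h_j}$ into a cube using the coordinates
$$h_j(q^j),\qquad\frac1{1+a^2},\qquad\frac a{1+a^2},$$
where $a$ runs over all components of the vectors $q^j$ and $q^j-q^k$. Each $a$ is the ratio of two coordinates. The map is therefore a smooth semialgebraic embedding, and its image is locally closed.

Lemma 5 provides velocities $\dot q^j$. Differentiating the ratios gives $|\dot a|\le CT|a|$. Consequently,
$$|\dot q^j|\le CT|q^j|,\qquad|\dot q^j-\dot q^k|\le CT|q^j-q^k|,\qquad\operatorname{dist}(\dot q^j,H_j)\le C\delta_j .$$
The constant is uniform, because there are only finitely many possible lists $(h_j)$. Projecting $\dot q^j$ onto $H_j$ gives a selection that is $C$-Lipschitz for $D$.

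If a subset involves several values of $T$, treat each value separately. The bound $|\dot q^j|\le CT|q^j|$ handles the pairs with different values.

*Step 3: Conclusion.* By the two selection theorems, $H$ has a definable Lipschitz selection. Let $E_T(q)$ be its value at the free element $(T,q)$. Then (10) holds. A constraint element at $(T,q)$ is at distance $\delta$ from the free one, so $|E_Th(q)-\tau|\le C\varepsilon$. This proves (11) and (12) where $\nabla h\ne0$.

Where $\nabla h(q)=0$, the construction of Step 2, applied to the single point $q$ and the function $h$, shows that $|\tau|\le C\varepsilon$. The inequalities then hold for any value of $E_T(q)$. ∎

Definability allows us to differentiate these inequalities in an integral sense. In a definable family of continuous functions on intervals, the number of intervals of monotonicity is uniformly bounded [23]. Hence the locally Lipschitz members of such a family satisfy
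$$\int_a^b|f'|\le C\sup_{(a,b)}|f|, \tag{13}$$
with one constant for the whole family and all subintervals.

## 7. Reachability Characterization for Polynomial Potentials

**Theorem 4 (Characterization).** Let $U$ be a polynomial on $\mathbb R^n$ and let $\gamma>0$. The following are equivalent:

(a) the underdamped system (2) is almost surely reachable;

(b) the overdamped system (1) is almost surely reachable;

(c) $V(r)=O(r^2\log r)$ as $r\to\infty$;

(d) there is no flux certificate.

Suppose moreover that $U$ is bounded below. Then $V(r)\asymp r^d(\log r)^\kappa$ for a rational $d\ge0$ and an integer $\kappa\ge0$. For either system, every target $G$ and every initial state $x$,
$$\mathbb E_x\int_0^t\mathbf 1_G(x(s))\,ds\asymp\Theta(t). \tag{14}$$
If also $d>0$, then every closed ball $K$ whose interior contains $\overline G$ satisfies
$$\sup_{x\in K}\mathbb P_x(\sigma_G>t)\asymp1/\Theta(t). \tag{15}$$

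Explicitly, $\Theta(t)$ has order $t^{1-d/2}(\log t)^{-\kappa}$ if $d<2$. It has order $\log t$ if $(d,\kappa)=(2,0)$ and order $\log\log t$ if $(d,\kappa)=(2,1)$. In all other cases it is bounded.

The next two subsections assume that $U$ is bounded below. After adding a constant, $U\ge0$. Put $\ell=\log\langle q\rangle$.

### 7.1 Monomial Charts

Apply resolution of singularities over $\mathbb R$ [25] to the divisor in $\mathbb P^n$ formed by the hyperplane at infinity and the zero sets of $1+|q|^2$ and $1+U$. The real locus of the resolution is compact. Cover it by finitely many coordinate cubes, and cut these along the coordinate hyperplanes.

This gives finitely many semialgebraic analytic diffeomorphisms $\phi:(0,1)^n\to\Omega\subset\mathbb R^n$, whose images cover $\mathbb R^n$ up to a null set, with
$$\langle\phi(\xi)\rangle=\eta_1\,\xi^{-a},\qquad1+U(\phi(\xi))=\eta_2\,\xi^{-w},\qquad|\det\phi'(\xi)|=\frac{\eta_3\,\xi^{b}}{\xi_1\cdots\xi_n}.$$
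The functions $\eta_1,\eta_2,\eta_3$ are positive and analytic near $[0,1]^n$. The exponents are rational, and $a_i,w_i\ge0$. If $a_i=0$, then $b_i>0$, because bounded subsets of $\mathbb R^n$ have finite volume.

Call an index $i$ of a chart *flat* if $w_i=0$. Since $e^{-U}\le C_N(1+U)^{-N}$ for every $N$, the factor $e^{-U}$ absorbs arbitrary powers of the non-flat coordinates. Thus $\mu$ is finite if $b_i>0$ for all flat indices of all charts.

For the rest of Sections 7.1 and 7.2, assume that some flat index has $b_i\le0$. Define
$$\alpha:=\max\{-b_i/a_i:\ i\text{ flat},\ a_i>0\}\ge0,$$
where the maximum runs over all charts. In each chart, let $I$ be the set of flat indices that attain this maximum. Let $m\ge1$ be the largest value of $|I|$, and put $\nu=\langle q\rangle^{-\alpha}\mu$.

In the coordinates $s_i=-\log\xi_i$, the measure $\nu$ has density
$$\varrho(s)=\eta(\xi)\exp\Big(-\sum_i(b_i+\alpha a_i)s_i\Big)e^{-U},\qquad\eta=\eta_3\eta_1^{-\alpha}. \tag{16}$$
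The coefficient $b_i+\alpha a_i$ vanishes for $i\in I$ and is positive for the other flat indices. Hence there is $\beta\in(0,1]$ such that, in every chart,
$$(1+U)^2\varrho(s)\le C\exp\Big(-\beta\sum_{i\notin I}s_i\Big). \tag{17}$$

**Lemma 6.** For $k\ge1$, we have $\nu\{k\le\ell\le k+1\}\le Ck^{m-1}$. Also $\nu\{T\le\ell\le2T\}\asymp T^m$. Finally, $V(r)\asymp r^\alpha(\log r)^{m-1}$ if $\alpha>0$, and $V(r)\asymp(\log r)^m$ if $\alpha=0$.

*Proof.* In each chart, $\ell=\sum a_is_i+O(1)$. A chart with $I=\emptyset$ has finite $\nu$-measure by (17). In any other chart, fix the coordinates outside $I$. The slice of $\{k\le\ell\le k+1\}$ then has volume $O(k^{|I|-1})$, and (17) gives the first bound.

Now take a chart with $|I|=m$, and restrict to $s_i<1$ for $i\notin I$. There $U$ is bounded and $\varrho\asymp1$. Hence $\nu\{k-C\le\ell\le k\}\ge ck^{m-1}$ for large $k$. The remaining assertions follow by summation, using $d\mu=e^{\alpha\ell}d\nu$. ∎

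### 7.2 Construction of the Flux

**Lemma 7.** There is a field $J$ satisfying **F1** that vanishes on $\{\ell\le2\}$ and obeys
$$|J|+|\nabla J|\le C\langle q\rangle^{1-\alpha}\ell^{1-m}\quad\text{almost everywhere.} \tag{18}$$

*Proof.* *Proof sketch.* In the coordinates $s$, the field $E_T$ is close to $\sum_{i\in I}s_i\partial_{s_i}$, whose divergence is $|I|$. By (13), the divergences are also close in $L^1$. Multiplication by $\ell^{-m}$ cancels the main term, and the remaining error is summable over dyadic values of $T$.

*Step 1: Choice of the fields.* Apply Theorem 3 to $1/\langle q\rangle$, to $1/(1+U)$, and to all coordinates $\xi_i$ of all charts. Choose $L\ge4$ so large that $\beta(L+1)\ge4$, and that $\ell\le4T$ implies $s_i\le LT$ for all $i\in I$ and $T\ge2$. This is possible because $a_i>0$ for $i\in I$.

Put $A_T=\{T\le\ell\le4T\}$. By (12) for $h=1/\langle q\rangle$,
$$|E_T\ell-\ell|\le C\log T\quad\text{on }A_T. \tag{19}$$

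*Step 2: The divergence estimate.* We claim that
$$\int_{A_T}|\operatorname{div}_\nu E_T-m|\,d\nu\le CT^{m-1}\log T. \tag{20}$$
Fix a chart. It suffices to integrate over the box $B=\{s\in(0,\infty)^n:s_i\le LT\text{ for }i\in I\}$. The components $e_i=E_Ts_i=-E_T\xi_i/\xi_i$ are locally Lipschitz in $s$ and definable in $(s,T)$. Almost everywhere,
$$\operatorname{div}_\nu E_T=\sum_i\partial_{s_i}e_i+E_T\log\varrho .$$

For $i\in I$, inequality (12) gives $|e_i-s_i|\le C\log T$ on $B$. Apply (13) to $e_i-s_i$ along the lines in direction $s_i$, and integrate the other variables using (17). This gives
$$\int_B|\partial_{s_i}e_i-1|\,\varrho\,ds\le CT^{|I|-1}\log T .$$

For $i\notin I$, we use (11) and the inequality $\min\{x,y\}\le x^{1-\beta/2}y^{\beta/2}$. They give
$$|e_i|\le C\min\{T,\,T^{-L}e^{s_i}\}\le CT^{-1}e^{\beta s_i/2}.$$
Apply (13) on each unit interval in direction $s_i$. The factor $e^{-\beta s_i}$ in (17) makes the sum over these intervals converge, so
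$$\int_B\big(|\partial_{s_i}e_i|+|e_i|\big)\varrho\,ds\le CT^{|I|-1}.$$

By (11), we also have $|E_T\log\eta|\le CT^{-L}$ and $|E_TU|\le CT^{-L}(1+U)^2$. Hence (16) yields
$$|E_T\log\varrho|\le CT^{-L}(1+U)^2+C\sum_{i\notin I}|e_i| .$$
By (17) and the previous estimate, the integral of this function against $\varrho$ over $B$ is at most $CT^{|I|-1}$.

Altogether, $\int_B\big|\operatorname{div}_\nu E_T-|I|\big|\,d\nu\le CT^{|I|-1}\log T$. If $|I|<m$, then $\nu(B)\le CT^{|I|}\le CT^{m-1}$, so replacing $|I|$ by $m$ costs at most $CT^{m-1}$. Summing over the charts proves (20).

*Step 3: Gluing.* For $j\ge1$, let $\chi_j$ be the piecewise linear hat function supported on $[2^j,2^{j+2}]$ with value $1$ at $2^{j+1}$. Then $\sum_j\chi_j=1$ on $[4,\infty)$ and $|\chi_j'|\le2^{-j}$. Define
$$E=\sum_{j\ge1}\chi_j(\ell)E_{2^j},\qquad J=\langle q\rangle^{-\alpha}\ell^{-m}E .$$
By (10), $|E|\le C\ell\langle q\rangle$ and $|\nabla E|\le C\ell$. This gives (18).

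On $\{\ell>4\}$, inequality (19) gives $E\ell=\ell+O(\log\ell)$. Since $\sum_j\chi_j'=0$ there,
$$\operatorname{div}_\nu E-m=\sum_j\chi_j(\ell)\big(\operatorname{div}_\nu E_{2^j}-m\big)+\sum_j\chi_j'(\ell)\big(E_{2^j}\ell-\ell\big),$$
and the second sum is $O(\log\ell/\ell)$. Moreover,
$$(\operatorname{div}_\mu J)\,d\mu=\ell^{-m}\big(\operatorname{div}_\nu E-m\,E\ell/\ell\big)\,d\nu .$$
By (20) and Lemma 6,
$$\int|\operatorname{div}_\mu J|\,d\mu\le C+C\sum_{j\ge1}j2^{-j}<\infty .$$

Finally, integrate $\operatorname{div}_\mu J$ against the function of $\ell$ that decreases linearly from $1$ to $0$ on $[T,2T]$. Dominated convergence gives
$$\int\operatorname{div}_\mu J\,d\mu=\lim_{T\to\infty}\frac1T\int_{\{T\le\ell\le2T\}}\ell^{-m}\,E\ell\,d\nu .$$
The limit is positive by Lemma 6. ∎

Lemma 6 and (18) also give
$$\int_{\{\ell\le N\}}\big(|J|^2+|\nabla J|^2\big)d\mu\le C\sum_{1\le k\le N}e^{(2-\alpha)k}k^{1-m}. \tag{21}$$

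### 7.3 Proof of Theorem 4

*The equivalences.* Theorem 1(iii) gives (c)⇒(b), Theorem 1(ii) gives (b)⇒(a), and Theorem 2 gives (a)⇒(d). It remains to construct a flux certificate when (c) fails.

Suppose first that $U$ is bounded below. By Section 7.1, failure of (c) means that $\alpha>2$, or that $\alpha=2$ and $m\ge3$. In both cases the series in (21) converges. The field of Lemma 7 is then a flux certificate.

Suppose next that $U$ is unbounded below. By curve selection, $U\to-\infty$ along a semialgebraic curve. After permuting and reflecting the coordinates, write $q=(s,y)$ and write the curve as $y=z(s)$ for large $s$. Semialgebraic functions of one variable are eventually smooth and have power asymptotics. Thus $z,z',z''$ are polynomially bounded, and $U(s,z(s))\le-s^\delta$ for some $\delta>0$ and all large $s$. For a sufficiently large $N$, we then have $U\le1-s^\delta$ on the tube $|y-z(s)|\le s^{-N}$, $s\ge s_0$.

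Let $\varphi$ be a smooth probability density supported in the unit ball of $\mathbb R^{n-1}$, and let $\theta$ increase smoothly from $0$ to $1$ on $[s_0,s_0+1]$. Put
$$J=e^{U}\,\theta(s)\,s^{N(n-1)}\varphi\big(s^N(y-z(s))\big)\Big(1,\ z'(s)-\tfrac Ns\big(y-z(s)\big)\Big).$$
For $n=1$, take $J=e^U\theta$. The field $e^{-U}J$ is divergence-free for $s>s_0+1$, and its divergence has integral $1$, so **F1** holds. The function $(|J|^2+|\nabla J|^2)e^{-U}$ is supported in the tube and is bounded there by a power of $s$ times $e^U$. Hence **F2** holds.

*The order of $M_\lambda$.* From now on, $U$ is bounded below. The asymptotic form of $V$ was established in Section 7.1. We claim that, for both systems,
$$M_{1/t}\asymp\Theta(t). \tag{22}$$
The lower bound is Theorem 1(iii). If $\mu$ is finite, then $\Theta(t)\asymp t$, and the upper bound follows from $M_\lambda\le C/\lambda$. Otherwise, apply Lemma 4 to the field of Lemma 7.

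If $\alpha>0$, let $\chi$ decrease linearly from $1$ to $0$ between the radii $\sqrt t$ and $2\sqrt t$. Then $t|J\cdot\nabla\chi|^2\le|J|^2$. By (9), (21) and Lemma 6,
$$M_{1/t}\le C\sum_{1\le k\le\frac12\log t+1}e^{(2-\alpha)k}k^{1-m}\asymp\Theta(t).$$

If $\alpha=0$, let $\chi$ decrease linearly in $\ell$ between $\frac18\log t$ and $\frac14\log t$. The first integral in (9) is $O(\sqrt t)$ by (21). By (18), $|J\cdot\nabla\chi|\le C(\log t)^{-m}$, and this function is supported on a set of $\mu$-measure $O((\log t)^m)$. Hence $M_{1/t}\le Ct(\log t)^{-m}\asymp\Theta(t)$. This proves (22).

*Occupation times.* Denote the left side of (14) by $N(t)$. By Lemma 1 and (22),
$$N(t)\le eR_{1/t}\mathbf 1_G(x)\le C\Theta(t).$$
In the other direction, Lemma 1 and the Markov property at time $t$ give
$$cM_\lambda\le R_\lambda\mathbf 1_G(x)\le N(t)+Ce^{-\lambda t}M_\lambda .$$
Take $\lambda=A/t$ with $A$ a large constant. Then $N(t)\ge cM_{A/t}\asymp\Theta(t)$, which proves (14).

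*Hitting times.* Denote the left side of (15) by $Q(t)$. By (4) and (22), $Q(t)\le CH_{1/t}\le C/\Theta(t)$.

If $d>0$, the explicit orders of $\Theta$ show that there is $\delta\in(0,1)$ with
$$\Theta(t')\le C(t'/t)^{1-\delta}\Theta(t)\qquad(t'\ge t\ge1).$$
It follows that $\int_0^tQ(s)\,ds\le Ct/\Theta(t)$. We also have
$$1-\mathbb E_xe^{-\lambda\sigma_G}=\int_0^\infty\lambda e^{-\lambda s}\,\mathbb P_x(\sigma_G>s)\,ds,$$
and therefore $H_\lambda\le\lambda\int_0^tQ(s)\,ds+Q(t)$. Take $\lambda=\varepsilon/t$ with $0<\varepsilon<1$. The lower bound in (4), together with (22) and $\Theta(t)\le Ct$, gives
$$Q(t)\ge\frac c{\Theta(t/\varepsilon)}-\frac{C\varepsilon}{\Theta(t)}\ge\frac{c\,\varepsilon^{1-\delta}-C\varepsilon}{\Theta(t)},$$
with constants independent of $\varepsilon$. A small fixed $\varepsilon$ proves (15). ∎

## 8. Illustrative Examples

The conclusions below hold for (1), and for (2) with any friction. Hitting-time tails are understood in the sense of (15).

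### 8.1 Quadratic Potentials

If $U$ is a nonnegative quadratic form whose kernel has dimension $d$, then $V(r)\asymp r^d$. Reachability holds exactly when $d\le2$. This is the threshold that appears in [1] for linear systems with noise of full rank.

### 8.2 A Threshold Decided by Logarithms

Let $U=(q_1\cdots q_j)^2$ on $\mathbb R^{j+2}$. Integrating over a cube with the substitution $|q_i|=re^{-s_i}$, $i\le j$, gives $V(r)\asymp r^2(\log r)^{j-1}$.

| Potential | Space | Almost surely reachable | Order of the tail |
|---|---|---|---|
| $q_1^2$ | $\mathbb R^3$ | yes | $1/\log t$ |
| $q_1^2q_2^2$ | $\mathbb R^4$ | yes | $1/\log\log t$ |
| $q_1^2q_2^2q_3^2$ | $\mathbb R^5$ | no | $1$ |

The power of $r$ is the same in all three cases.

### 8.3 A Factorization Loss

Let $U(y,z)=(y\cdot z-1)^2$ with $y,z\in\mathbb R^j$. This is the loss of a scalar linear network with $j$ hidden units. The integral of $e^{-U}$ over $|z|\le r$ is at most $Cr^{j-1}\min\{r,1/|y|\}$, and it has this order when $|y|\ge1$. Thus $V(r)\asymp\log r$ for $j=1$, and $V(r)\asymp r^{2j-2}$ for $j\ge2$.

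Reachability holds exactly when $j\le2$. The expected occupation time of a target has order $t/\log t$ for $j=1$ and order $\log t$ for $j=2$.

## 9. Conclusion

For every polynomial potential and every constant positive friction, the underdamped Langevin equation has the same almost sure reachability as its overdamped limit. One volume bound decides the property, and a flux certificate exists whenever it fails. For polynomials bounded below, the occupation times of the two systems have the same order. For smooth potentials, only the implication from (1) to (2) remains valid.

We have not determined the order of the hitting-time tail when $d=0$. Other open directions are friction that degenerates at infinity and Langevin equations with memory.

## References

[1] A. B. Kordabad, R. Majumdar, S. Soudjani, Almost sure reachability in continuous-time stochastic systems, arXiv:2605.03595 (2026).

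[2] A. B. Kordabad, R. Majumdar, M. H. Mamduhi, S. Soudjani, Complete certificates for temporal specifications on stochastic differential equations, arXiv:2611.41713 (2026).

[3] A. Grigor'yan, Analytic and geometric background of recurrence and non-explosion of the Brownian motion on Riemannian manifolds, Bull. Amer. Math. Soc. 36 (1999).

[4] T. Lyons, D. Sullivan, Function theory, random paths and covering spaces, J. Differential Geom. 19 (1984).

[5] A. Gaudillière, C. Landim, A Dirichlet principle for non reversible Markov chains and some recurrence theorems, Probab. Theory Related Fields 158 (2014).

[6] M. Hairer, G. A. Pavliotis, From ballistic to diffusive behavior in periodic potentials, J. Stat. Phys. 131 (2008).

[7] D. P. Herzog, J. C. Mattingly, Ergodicity and Lyapunov functions for Langevin dynamics with singular potentials, Comm. Pure Appl. Math. 72 (2019).

[8] S. Lee, M. Ramil, I. Seo, Eyring–Kramers law for the underdamped Langevin process, arXiv:2503.12610 (2025).

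[9] J. Dolbeault, C. Mouhot, C. Schmeiser, Hypocoercivity for linear kinetic equations conserving mass, Trans. Amer. Math. Soc. 367 (2015).

[10] D. Albritton, S. Armstrong, J.-C. Mourrat, M. Novack, Variational methods for the kinetic Fokker–Planck equation, Anal. PDE 17 (2024).

[11] E. Bouin, J. Dolbeault, S. Mischler, C. Mouhot, C. Schmeiser, Hypocoercivity without confinement, Pure Appl. Anal. 2 (2020).

[12] E. Bouin, J. Dolbeault, C. Schmeiser, Diffusion and kinetic transport with very weak confinement, Kinet. Relat. Models 13 (2020).

[13] L. Sun, Optimal long-time derivative estimates for underdamped Langevin dynamics, arXiv:2611.25961 (2026).

[14] S. Watanabe, Algebraic Geometry and Statistical Learning Theory, Cambridge University Press, 2009.

[15] M. Larsson, Langevin dynamics along the zero set of real-analytic potentials, arXiv:2608.09840 (2026).

[16] T. Mostowski, Lipschitz equisingularity, Dissertationes Math. 243 (1985).

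[17] P. Shvartsman, On Lipschitz selections of affine-set valued mappings, Geom. Funct. Anal. 11 (2001).

[18] A. Parusiński, A. Rainer, Definable Lipschitz selections for affine-set valued maps, arXiv:2306.09155 (2023).

[19] L. Hörmander, Hypoelliptic second order differential equations, Acta Math. 119 (1967).

[20] T. Lelièvre, M. Ramil, J. Reygner, A probabilistic study of the kinetic Fokker–Planck equation in cylindrical domains, J. Evol. Equ. 22 (2022).

[21] B. Helffer, F. Nier, Hypoelliptic Estimates and Spectral Theory for Fokker–Planck Operators and Witten Laplacians, Lecture Notes in Math. 1862, Springer, 2005.

[22] A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, J. Amer. Math. Soc. 9 (1996).

[23] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

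[24] E. Bierstone, P. D. Milman, Semianalytic and subanalytic sets, Publ. Math. IHÉS 67 (1988).

[25] H. Hironaka, Resolution of singularities of an algebraic variety over a field of characteristic zero, I–II, Ann. of Math. 79 (1964).
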